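# A Complete and Decidable Logic of Deduction and Induction for Ideal Paradigms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan arranged the consequences of a body of data in a transfinite hierarchy in which deductive and inductive steps alternate. We determine the propositional laws of this hierarchy for ideal paradigms, those in which the totality of the data settles every sentence. With one modal operator for each level, the laws valid in all ideal paradigms are exactly the theorems of a simple calculus DI. For the finite levels, a single first-order paradigm refutes every non-theorem. Its worlds are the Henkin models of Peano arithmetic, or of any consistent r.e. extension in the same language. When the possible sets of data are described by clauses, and the modal statements involved are expressible by sentences of the paradigm, exactly one more axiom scheme is needed, a form of the Baire category theorem. Both calculi have the finite model property, and both are PSPACE-complete for any reasonable presentation of the levels.

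## 1 Introduction

A scientist who receives data about an unknown world can be certain of whatever follows from finitely many observations. She can also adopt a hypothesis which the data would refute if it were false. Having done so, she can deduce more, adopt hypotheses that are refutable relative to the first ones, and continue. Martin, Sharma and Stephan [15] made this picture precise. For a set $T$ of data and an ordinal $\alpha$, they defined the set $\Sigma_\alpha(T)$ of consequences reached by a deductive step of level $\alpha$, and the set $\Pi_\alpha(T)$ of those reached by an inductive step of level $\alpha$. They related these sets to quantifier complexity, to the Borel hierarchy and to learning.

Their stated goal was a unified logic of deduction and induction. Their paper supplies a semantics for such a logic, but no calculus. Two questions arise.

1. What are the laws of the hierarchy? For instance, inductive consequences of a given level are closed under conjunction, and they become deductive at the next level. Can all such laws be derived from a few axioms? Is it decidable whether a proposed law holds?
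2. Do the laws depend on how the possible worlds are specified? The intended application in [15] is to logic programming, where worlds are described by clauses. Does this create new laws?

We answer both questions for propositional laws and for *ideal* paradigms, in which the data jointly settle every sentence. We write $[\alpha]p$ for "$p$ is a deductive consequence of level $\alpha$". Inductive consequence is definable from this operator. Nested statements are evaluated on the complete theories of the paradigm. The results are the following.

1. A formula is valid in all ideal paradigms iff it is a theorem of the calculus DI of Section 3 (Proposition 6). This covers all countable levels.
2. A formula with finite levels is a theorem of DI iff it is valid in the first-order paradigm of Henkin models of Peano arithmetic. Any consistent r.e. extension in the same language can be used instead (Proposition 4).
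3. Consider clausal paradigms, and interpretations under which every subformula is expressed by a sentence. The valid formulas are then the theorems of DIB, which is DI with one more scheme (Proposition 7).
4. Both calculi are PSPACE-complete, provided the order and successor relations on levels can be tested in polynomial time (Proposition 3).

With a single positive level, both calculi reduce to S4, the logic of topological interior [16]. The axioms linking different levels have the same form as in Japaridze's provability logic GLP [10]. Strictly positive versions of them govern the conservativity operators of Beklemishev [3]. The closest predecessor of the second result is Hamkins' theorem [9] that the models of arithmetic under $\Sigma_n$-elementary extension have the logic S4, for each $n$ taken separately. We determine how all the levels interact. In learning theory, a complete logic with an operator for a learner's conjectures is given in [1], but it does not treat a hierarchy of levels. Further sources of our methods are credited where they are used.

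Section 2 recalls the hierarchy and Section 3 introduces the calculi. Section 4 gives their finite models. Section 5 proves completeness over arithmetic, and Section 6 treats transfinite levels and clausal paradigms. Section 7 shows that in the countermodels of Section 6 the levels measure Borel complexity and learnability exactly.

## 2 Notation

Ordinals are countable. A *paradigm* $\mathcal P=(S,\mathcal L,\mathcal W,\mathcal O,\mathcal T)$ consists of a countable vocabulary, a countable fragment of $\mathcal L^S_{\omega_1\omega}$, a nonempty class of structures called *worlds*, a set of sentences called *observations*, and a set of possible theories. The *diagram* of a world is the set of observations true in it.

We assume throughout that $\mathcal P$ is *ideal* in the sense of [15]. This amounts to two conditions: $\mathcal T$ is the set of diagrams of worlds, and worlds with the same diagram satisfy the same sentences. A sentence is *true in* $T\in\mathcal T$ if it holds in the worlds with diagram $T$. Implication, equivalence and satisfiability of sentences are relative to $\mathcal W$, and equivalent sentences are identified.

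**Definition 1 ([15]).** Set $\Pi_0(T)=T$. Let $\alpha\ge1$ and $T\in\mathcal T$ be given.

1. $\varphi\in\Sigma_\alpha(T)$ iff $\varphi$ is implied by a finite subset of $\bigcup_{\beta<\alpha}\Pi_\beta(T)$.
2. $\varphi\in\Pi_\alpha(T)$ iff $\varphi$ is true in $T$ and there is a finite $H\subseteq T\cup\Sigma_\alpha(T)$ such that $\neg\varphi\in\Sigma_\alpha(T')$ whenever $H\cup\{\neg\varphi\}$ is true in $T'\in\mathcal T$.

For $\alpha\ge1$, let $\mathsf S_\alpha$ be the set of sentences $\varphi$ such that $\varphi\in\Sigma_\alpha(T)$ whenever $\varphi$ is true in $T$. These are the sentences called $\Sigma_\alpha$ in $\mathcal P$ in [15]. Put $\mathsf S_0=\{\bot,\top\}$. An *$\alpha$-basic* sentence is a finite conjunction of observations, of members of $\bigcup_{\beta<\alpha}\mathsf S_\beta$, and of negations of members of this union.

**Lemma 1.** *Let $\alpha\geq1$ be given.*

1. *$\mathsf S_\alpha$ is closed under $\wedge$ and $\vee$, and contains all $\alpha$-basic sentences.*
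2. *$\varphi\in\Sigma_\alpha(T)$ iff some $\sigma\in\mathsf S_\alpha$ true in $T$ implies $\varphi$. One can take $\sigma$ to be $\alpha$-basic.*
3. *$\varphi\in\Pi_\alpha(T)$ iff there is $\sigma\in\mathsf S_\alpha$ such that $\sigma\wedge\varphi$ is true in $T$ and $\sigma\wedge\neg\varphi\in\mathsf S_\alpha$.*

*Proof.* The set $\Sigma_\alpha(T)$ is a filter of sentences true in $T$. It contains $T$ and grows with $\alpha$. If $1\le\beta<\alpha$, $\sigma\in\mathsf S_\beta$ and $\neg\sigma$ is true in $T$, then $\neg\sigma\in\Pi_\beta(T)\subseteq\Sigma_\alpha(T)$, with $H=\emptyset$. This gives *1.* The implications from right to left in *2.* and *3.* are immediate.

The converses are proved by induction on $\alpha$. If $\psi\in\Pi_\beta(T)$ with $1\le\beta<\alpha$, then by *3.* at level $\beta$, $\psi$ follows from an $\alpha$-basic sentence $\sigma\wedge\neg(\sigma\wedge\neg\psi)$ true in $T$. This gives *2.* If $H$ witnesses $\varphi\in\Pi_\alpha(T)$, use *2.* to choose $\sigma\in\mathsf S_\alpha$ which is true in $T$ and implies $H$. Whenever $\sigma\wedge\neg\varphi$ is true in $T'$, both conjuncts lie in $\Sigma_\alpha(T')$. This gives *3.* ∎

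## 3 Components of the logic

*Formulas* $A,B,C$ are built from propositional variables by Boolean connectives and operators $\langle\alpha\rangle$, one for each ordinal. The ordinals occurring in a formula are its *levels*. We abbreviate
$$[\alpha]A=\neg\langle\alpha\rangle\neg A,\qquad I_\alpha A=A\wedge[\alpha](A\vee[\alpha]\neg A).$$
The operator $[0]$ will mean "in all worlds", and $I_\alpha$ will express inductive consequence.

**Definition 2.** The calculus DI has the rules of modus ponens and necessitation for every $[\alpha]$. Its axioms are the tautologies and the following schemes.

1. $[\alpha](A\to B)\to([\alpha]A\to[\alpha]B)$, $\ [\alpha]A\to A$, $\ [\alpha]A\to[\alpha][\alpha]A$.
2. $[\beta]A\to[\alpha]A$, for $\beta<\alpha$.
3. $\langle\beta\rangle A\to[\alpha]\langle\beta\rangle A$, for $\beta<\alpha$ and for $\beta=\alpha=0$.

The calculus DIB has in addition, for $\alpha\ge1$, the scheme
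$$\langle\alpha\rangle A\wedge[\alpha](\langle\alpha\rangle A\leftrightarrow\langle\alpha\rangle B)\ \to\ \langle\alpha\rangle(\langle\alpha+1\rangle A\wedge\langle\alpha+1\rangle B).\tag{B}$$

A *frame* is a nonempty set with preorders $R_\alpha$ such that $R_0$ is universal and $R_\alpha\subseteq R_\beta\cap R_\beta^{-1}$ for $\beta<\alpha$. As usual, $\langle\alpha\rangle A$ holds at $x$ iff $A$ holds somewhere in $R_\alpha(x)=\{y\mid xR_\alpha y\}$. An *$\alpha$-upset* is a set closed under $R_\alpha$. An *$\alpha$-cluster* is a class of $R_\alpha\cap R_\alpha^{-1}$. A *subframe* is a nonempty subset with the restricted relations.

Let $\Omega$ be the compact space of ultrafilters of the Boolean algebra of sentences of $\mathcal P$. We identify $T\in\mathcal T$ with the ultrafilter of sentences true in it. Put $xR_\alpha y$ iff $x\cap\mathsf S_\alpha\subseteq y$. By Lemma 1, this makes $\Omega$ a frame.

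**Definition 3.** An *interpretation* assigns a sentence to each variable. The variable holds at the points of $\Omega$ that contain this sentence. A formula is *valid in* $\mathcal P$ if it holds throughout $\Omega$ under every interpretation. Under a given interpretation, $\varphi$ *defines* $A$ if $A$ holds exactly at the points containing $\varphi$.

The operators have their intended meaning.

**Lemma 2.** *Suppose that $\varphi$ defines $A$.*

1. *$[\alpha]A$ holds at $x$ iff some member of $x\cap\mathsf S_\alpha$ implies $\varphi$.*
2. *A sentence defines $[\alpha]A$ iff it is the weakest member of $\mathsf S_\alpha$ that implies $\varphi$. In particular, $[0](A\to[\alpha]A)$ holds iff $\varphi\in\mathsf S_\alpha$.*
3. *For $\alpha\ge1$, $[\alpha]A$ holds at $T$ iff $\varphi\in\Sigma_\alpha(T)$, and $I_\alpha A$ holds at $T$ iff $\varphi\in\Pi_\alpha(T)$.*

*Proof.* If no member of $x\cap\mathsf S_\alpha$ implies $\varphi$, then $(x\cap\mathsf S_\alpha)\cup\{\neg\varphi\}$ extends to an ultrafilter. This gives *1.* Clause *2.* follows by compactness, since $\mathsf S_\alpha$ is closed under $\vee$. The first half of *3.* follows from Lemma 1.

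By *1.* and compactness, $[\alpha](A\vee[\alpha]\neg A)$ holds at $T$ iff there are $\sigma,\sigma'\in\mathsf S_\alpha$ such that $\sigma$ is true in $T$, $\sigma$ implies $\varphi\vee\sigma'$, and $\sigma'$ implies $\neg\varphi$. In that case $\sigma\wedge\neg\varphi=\sigma\wedge\sigma'\in\mathsf S_\alpha$. Conversely, if $\sigma\wedge\neg\varphi\in\mathsf S_\alpha$, it can serve as $\sigma'$. Lemma 1 now gives the second half of *3.* ∎

An interpretation is *internal for* $A$ if every subformula of $A$ is defined by a sentence. We call $\mathcal P$ *reflective* if for all $\alpha$ and $\varphi$ there is a weakest member of $\mathsf S_\alpha$ implying $\varphi$. In a reflective paradigm, every interpretation is internal for every formula.

The axioms of DI hold in every frame, so we have:

**Proposition 1.** *Every theorem of DI is valid in every ideal paradigm.*

Countermodels will be transferred from frames to paradigms by the next lemma. It follows from Lemma 2 by induction on subformulas.

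**Lemma 3.** *Suppose that $A$ fails in a finite frame $F$. Let $(\lambda_s)_{s\in F}$ be satisfiable, pairwise incompatible sentences whose disjunction is $\top$, and put $\lambda_Z=\bigvee_{s\in Z}\lambda_s$. Suppose that for every positive level $\alpha$ of $A$ and every $Z\subseteq F$, the weakest member of $\mathsf S_\alpha$ implying $\lambda_Z$ is $\lambda_V$, where $V$ is the largest $\alpha$-upset in $Z$. Then $A$ fails at some $T\in\mathcal T$, under an interpretation internal for $A$.*

## 4 The finite models of the calculi

A *forest* is a finite disjoint union of finite rooted trees whose edges are labelled by nonzero ordinals. Roots are drawn at the top. For $\alpha\geq1$, put $sR_\alpha t$ iff $s$ and $t$ lie in the same tree and the path from $s$ to $t$ goes up only along labels $>\alpha$ and down only along labels $\ge\alpha$. This defines a frame. Related nested structures occur in the semantics of GLP [2] and in the description of Wadge degrees [11].

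**Lemma 4.** *Scheme (B) is valid in every finite frame in which each $\alpha$-cluster $K$, $\alpha\ge1$, has a member $z$ with $K\subseteq R_{\alpha+1}(z)$. In particular, it is valid in forests.*

*Proof.* Suppose that the premise holds at $x$. Among the $\alpha$-clusters in $R_\alpha(x)$ in which $A$ or $B$ holds somewhere, take a maximal one. By the premise, both $A$ and $B$ hold somewhere in it, so its member $z$ witnesses the conclusion. In a forest, an $\alpha$-cluster is a component for the edges labelled $>\alpha$, and its top node serves as $z$. ∎

Fix a formula $A$, and let $\Phi$ be its set of subformulas. A *type* is a set $a\subseteq\Phi$ which respects the Boolean connectives and contains each $\langle\alpha\rangle C\in\Phi$ with $C\in a$. Put $a^\alpha=\{C\mid\langle\alpha\rangle C\in a\}$, and
$$a\preceq_\alpha b\quad\text{iff}\quad b^\alpha\subseteq a^\alpha\ \text{ and }\ b^\beta=a^\beta\text{ for all }\beta<\alpha.$$

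**Definition 4.** A nonempty set $X$ of types is *coherent* if $a^0$ is the same for all $a\in X$, and for all $a\in X$, all $\alpha$ and all $C\in a^\alpha$ there is $b\in X$ with $C\in b$ and $a\preceq_\alpha b$.

It is *centred* if, in addition, for all $a\in X$ and $\alpha\ge1$ there is $z\in X$ such that:

1. $z^\beta=a^\beta$ for all $\beta\le\alpha$;
2. every $C\in a^\alpha$ belongs to some $b\in X$ with $z\preceq_\alpha b$, and with $z\preceq_{\alpha+1}b$ in case $b^\alpha=z^\alpha$.

The types realized in any frame, under any valuation, form a coherent set. Indeed, $xR_\alpha y$ implies that the types of $x$ and $y$ are related by $\preceq_\alpha$.

**Lemma 5.** *If $A$ belongs to a member of a coherent set $X$, then $A$ is satisfiable in a subframe of a forest. If $X$ is centred, then $A$ is satisfiable in a forest. The number of trees, the height and the branching are $O(|\Phi|)$, and every label is a level of $A$ or the successor of one.*

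*Proof.* We build forests whose nodes carry types from $X$. If $X$ is not centred, some nodes are *auxiliary* and are left out of the subframe. The other nodes are *proper*. For $a\in X$ and $\alpha\ge1$ we construct a tree $D(a,\alpha)$, with labels $\ge\alpha$ and a proper root of type $a$, such that for proper nodes $s,t$:

(i) if $sR_\gamma t$ then $\operatorname{tp}(s)\preceq_\gamma\operatorname{tp}(t)$;

(ii) if $\gamma\ge\alpha$ and $C\in\operatorname{tp}(s)^\gamma$, then $C$ belongs to the type of a proper node in $R_\gamma(s)$.

If $A$ has no level $\ge\alpha$, take a single node. If its least level $\geq\alpha$ is $\alpha'>\alpha$, take $D(a,\alpha')$. For the levels of $A$ we proceed downwards, and within a level $\alpha$ by induction on $|a^\alpha|$.

If $X$ is centred, choose $z$ and types $b_C$, for $C\in a^\alpha$, as in Definition 4. Otherwise put $z=a$ and choose the $b_C$ by coherence. Start with $D(a,\alpha+1)$. To its root attach, by an edge labelled $\alpha$, the tree $D(z,\alpha+1)$ in the centred case, and a single auxiliary node of type $z$ in the other case. Let $v$ be the lower end of this edge. For each $C\in a^\alpha$, attach below $v$:

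- the tree $D(b_C,\alpha+1)$ by an edge labelled $\alpha+1$, if $b_C^\alpha=a^\alpha$;
- the tree $D(b_C,\alpha)$ by an edge labelled $\alpha$, if $b_C^\alpha\subsetneq a^\alpha$.

Along an edge labelled $\delta$, the types of parent and child are related by $\preceq_\delta$. The only exceptions are edges labelled $\alpha+1$ below an auxiliary $v$, where the types are related by $\preceq_\alpha$ in both directions. An $R_\gamma$-path between proper nodes can enter such a $v$ only if $\gamma\le\alpha$. This proves (i).

For (ii), the only new case is that of $\gamma=\alpha$ and a node $s$ in one of the trees $D(\cdot,\alpha+1)$. Then $\operatorname{tp}(s)^\alpha=a^\alpha$ by (i). Also $sR_\alpha v$, and the roots of types $b_C$ lie in $R_\alpha(v)$.

Finally take the trees $D(a,1)$ for one type containing $A$, and for one type containing each member of the common set $a^0$. By (i), (ii) and induction on formulas, each proper node satisfies exactly those members of $\Phi$ that lie in its type. Each recursive step adds at most two to the height, and either raises the level or shrinks $a^\alpha$. A node acquires at most one child per level while it is a root, and at most $|\Phi|$ children in the role of $v$. The bounds follow. ∎

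**Proposition 2.** *A formula is a theorem of DI iff it is valid in all subframes of forests. It is a theorem of DIB iff it is valid in all forests.*

*Proof.* Soundness has been shown. Let $A$ be consistent with one of the calculi, and consider the canonical model of that calculus. Its relations are preorders, and $R_0$ is an equivalence. Let $xR_\alpha y$ and $\beta<\alpha$. Scheme 2 gives $xR_\beta y$. If $C\in x$, then $[\alpha]\langle\beta\rangle C\in x$ by scheme 3, so $\langle\beta\rangle C\in y$. Hence $yR_\beta x$. The $R_0$-class of a point containing $A$ is therefore a frame, and its set $X$ of types is coherent. By Lemma 5, it remains to show that $X$ is centred in the case of DIB.

We use maximal points, as in Fine [7]. Let $x$ have type $a$, and let $\alpha\ge1$. Let $\theta$ be the formula which says that the type $b$ of a point satisfies $b^\alpha=a^\alpha$. By compactness and Zorn's lemma, there is an $R_\alpha$-maximal $y$ among the points of $R_\alpha(x)$ that satisfy $\theta$. The points of $R_\alpha(y)$ satisfying $\theta$ then form the $\alpha$-cluster $K$ of $y$.

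Suppose that each of $B$ and $C$ holds somewhere in $K$. Then the premise of (B) for $\theta\wedge B$ and $\theta\wedge C$ holds at $y$. So some point of $R_\alpha(y)$ satisfies $\langle\alpha+1\rangle(\theta\wedge B)$ and $\langle\alpha+1\rangle(\theta\wedge C)$. This point has an $R_{\alpha+1}$-successor in $K$, so it lies in $K$.

Repeating this and using the transitivity of $R_{\alpha+1}$, we find a point of $K$ which satisfies $\langle\alpha+1\rangle C$ for every $C\in a^\alpha$ that holds somewhere in $K$. Let $z$ be its type. Every other $C\in a^\alpha$ holds at an $R_\alpha$-successor of this point where $\theta$ fails. So $z$ is as required. ∎

**Proposition 3.** *Suppose that levels are presented so that $\alpha=0$, $\alpha<\beta$ and $\beta=\alpha+1$ can be tested in polynomial time. Then DI and DIB are PSPACE-complete.*

*Proof.* To test consistency, guess depth first a forest within the bounds of Lemma 5, allowing auxiliary nodes for DI only. The values of the formulas $\langle0\rangle C$ are guessed at the start and checked during the traversal.

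At each node $s$, guess which members of $\Phi$ hold there, with witnesses restricted to proper nodes. Also guess the set $d(s)$ of formulas $\langle\alpha\rangle C$, $\alpha\geq1$, that have a witness reached from $s$ by going down only. The set $d(s)$ is determined by the data at $s$ and its children. If the edge above $s$ has label $>\alpha$, then $\langle\alpha\rangle C$ holds at $s$ iff it holds at the parent. Otherwise it holds iff it is in $d(s)$. These checks are local, so polynomial space suffices, by Savitch's theorem.

Any finite preorder $R_1$ extends to a frame as in Lemma 4: let $R_2$ order each cluster linearly, and let the later relations be equality. So for formulas whose only level is $1$, both calculi coincide with S4, which is PSPACE-hard [13]. ∎

## 5 Connections with arithmetic

Let $\Theta$ be a consistent r.e. extension of Peano arithmetic PA, in the language of PA. The paradigm $\mathcal P_\Theta$ has the vocabulary of PA, with equality, together with new constants $c_0,c_1,\ldots$ Its language is first-order. Its worlds are the *Henkin* models of $\Theta$, those in which every element is the value of a closed term. Its observations are the atomic sentences and their negations.

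A diagram determines its world up to isomorphism, so $\mathcal P_\Theta$ is ideal. A countable model of $\Theta$ in which finitely many of the constants are interpreted can be expanded to a world. Hence implication in $\mathcal P_\Theta$ is provable implication in $\Theta$.

Fix a primitive recursive axiomatization of $\Theta$. Let $\mathrm{Pr}_k$ be the usual predicate of provability from the axioms with code less than $k$. In this section $\Sigma_n$ and $\Pi_n$ denote the arithmetical classes. We use the diagonal lemma and three standard facts [8, 12].

- Every $\Sigma_1$ formula is equivalent in PA to an existential formula.
- For $n\ge1$ there is a $\Sigma_n$ formula $\mathrm{Sat}_n(e,x)$ such that every $\Sigma_n$ formula $\sigma(x)$ is equivalent in PA to $\mathrm{Sat}_n(\bar e,x)$ for some $e\in\mathbb N$.
- For every $k\in\mathbb N$ and every arithmetical formula $\varphi$, $\Theta$ proves the reflection principle $\forall e\,\forall x\,(\mathrm{Pr}_k(\ulcorner\varphi(\dot e,\dot x)\urcorner)\to\varphi(e,x))$.

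**Lemma 6.** *In $\mathcal P_\Theta$, for $1\le n<\omega$, $\mathsf S_n$ consists of the sentences equivalent to $\Sigma_n$ sentences, constants being allowed.*

*Proof.* The proof is by induction on $n$. A $\Sigma_n$ sentence is equivalent to some $\exists\bar y\,\pi(\bar y)$, where $\pi$ is quantifier free if $n=1$ and $\Pi_{n-1}$ otherwise. In a world where it is true, some closed instance of $\pi$ is true. That instance is in $\mathsf S_n$ by Lemma 1, so the sentence is in $\mathsf S_n$.

Conversely, let $\varphi(\bar c)\in\mathsf S_n$. By Lemma 1, every world of $\varphi$ satisfies a $\Sigma_n$ sentence that implies $\varphi$. Constants other than $\bar c$ can be quantified existentially in that sentence. So every countable model of $\Theta+\varphi(\bar c)$ satisfies a $\Sigma_n$ sentence in $\bar c$ that implies $\varphi$. By compactness, $\varphi$ is equivalent to a finite disjunction of these. ∎

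**Proposition 4.** *Let $A$ be a formula whose levels are finite. Then $A$ is a theorem of DI iff $A$ is valid in $\mathcal P_\Theta$. A non-theorem fails under an interpretation internal for it.*

The proof follows the method of Solovay [18]. Moves are ranked by finite fragments of $\Theta$, as in [4, 5], and there is one round for each level, as in [10]. A single decreasing rank is shared by all the rounds.

*Proof.* Suppose that $A$ is not a theorem. By Proposition 2 it fails in a finite frame $F=\{0,\ldots,f-1\}$. Let $N\ge1$ bound its levels. We define formulas $\lambda_t(x)$, $t\in F$, by the diagonal lemma. For $1\le n\le N$, let $\mathrm{Ref}_n(x,t,k)$ be the $\Sigma_n$ formula
$$\exists e\,\bigl(\mathrm{Sat}_n(e,x)\wedge\mathrm{Pr}_k(\ulcorner\mathrm{Sat}_n(\dot e,\dot x)\to\neg\lambda_t(\dot x)\urcorner)\bigr).$$
Write it as $\exists w\,\rho_n(w,x,t,k)$ with $\rho_n$ in $\Pi_{n-1}$. It involves the $\lambda_t$ only through their codes.

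Consider the following process, formalized in PA with parameter $x$. A *position* is a pair $(s,k)$ of a *state* $s\in F$ and a *rank* $k$, which is a number or $\infty$. The initial position is $(x\bmod f,\infty)$. There are rounds $n=1,\ldots,N$. Each round runs through a primitive recursive list of all triples $(w,t,k')$, in which every triple occurs unboundedly often. If the current position in round $n$ is $(s,k)$, and
$$sR_nt,\qquad k'<k,\qquad \rho_n(w,x,t,k'),$$
the process moves to $(t,k')$.

Since ranks decrease, PA proves that round $n$ has a last position $(s_n,k_n)$. The next round starts from it. The formula $\lambda_t(x)$ says that $s_N=t$. So PA proves that exactly one $\lambda_t(x)$ holds. All moves after round $n$ follow $R_{n+1}$, so PA also proves:

$(*)$ $s_n$ and $s_N$ lie in the same $n$-cluster.

*Claim 1. In a model of $\Theta$, no rank reached by the process is a standard number.*

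Otherwise the last position $(t,k)$ has a standard rank, and was reached by a move in some round $n$. Then $\lambda_t(x)$ and $\mathrm{Ref}_n(x,t,k)$ both hold, contrary to reflection.

*Claim 2. If $V$ is an $n$-upset, then $\lambda_V(x)$ is $\Sigma_n$ in PA.*

By induction on $n$, the position at time $y$ of round $n$ is a provably total $\Sigma_n$ function of $x$ and $y$. Indeed, it is obtained by recursion from $\rho_n$ and the starting position. For $n>1$ the starting position is the eventual value of a total $\Sigma_{n-1}$ function, hence is $\Sigma_n$. By $(*)$, $\lambda_V(x)$ holds iff $s_n\in V$. As $V$ is an upset, this holds iff the state is in $V$ at some time in round $n$.

*Claim 3. Let $sR_nt$ and let $\sigma(x)$ be $\Sigma_n$. If $\sigma\wedge\lambda_s$ is consistent with $\Theta$, then so is $\sigma\wedge\lambda_t$.*

Otherwise $\Theta$ proves $\forall x\,(\mathrm{Sat}_n(\bar e,x)\to\neg\lambda_t(x))$ for an index $e$ of $\sigma$. So for some $k\in\mathbb N$, PA proves $\sigma(x)\to\mathrm{Ref}_n(x,t,k)$. Take a model of $\Theta$ with an element satisfying $\sigma\wedge\lambda_s$. There $s_nR_nt$ by $(*)$, and $k<k_n$ by Claim 1. Round $n$ would then make another move from its last position.

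*Claim 4. Every $\lambda_t(x)$ is consistent with $\Theta$.*

Otherwise $\rho_1(w,t,t,k)$ is true for some $w,k\in\mathbb N$. In a model of $\Theta$, run the process with $x=t$. It starts at $(t,\infty)$, and it moves at the latest when $(w,t,k)$ first appears in the list. This is a standard time, so the new rank is standard, contrary to Claim 1.

Now consider the sentences $\lambda_s(c_0)$. Let $Z\subseteq F$, and let $V$ be the largest $n$-upset in $Z$. By Claim 2 and Lemma 6, $\lambda_V(c_0)\in\mathsf S_n$. Suppose that $\sigma\in\mathsf S_n$ implies $\lambda_Z(c_0)$ and is compatible with $\lambda_s(c_0)$. Take $\sigma$ to be $\Sigma_n$, and quantify its other constants existentially. Claim 3 gives $R_n(s)\subseteq Z$, so $s\in V$. Thus $\sigma$ implies $\lambda_V(c_0)$. By Claim 4, Lemma 3 applies. The converse is Proposition 1. ∎

## 6 Connections with clausal theories

A *rule* is a pair $(H,\mathcal H)$, where $H$ is a finite set of observations and $\mathcal H$ is a set of such sets. A set $T\subseteq\mathcal O$ *obeys* it if $H\subseteq T$ implies that $T$ includes a member of $\mathcal H$.

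**Definition 5.** $\mathcal P$ is *clausal* if there are countably many rules such that $\mathcal T$ is the set of all subsets of $\mathcal O$ obeying them.

For example, the Herbrand models of a logic program, or of any set of clauses, give a clausal paradigm. The observations may be the atomic sentences, or these together with their negations.

We first realize forests as paradigms. The difficulty is that in a paradigm each level is generated by the lower ones. We therefore unfold the forest repeatedly, and keep as worlds only those limit points at which this generation takes place.

**Proposition 5.** *Suppose that $A$ fails in a subframe $Y$ of a forest $F_0$. Then $A$ is not valid in some reflective ideal paradigm with a first-order language, in which $\mathcal T$ is a Baire space for the topology generated by the sentences. If $Y=F_0$, the paradigm can also be taken clausal.*

*Proof.* Let $\Lambda\geq1$ bound the labels of $F_0$ and the levels of $A$. Choose finite sets $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ with union $[1,\Lambda]$, such that $\Gamma_0$ contains the positive levels of $A$.

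In a forest, write $sE_\alpha t$ if $s$ and $t$ are joined by a path with labels $\ge\alpha$. Then $R_\alpha\subseteq E_\alpha$ and $E_{\alpha+1}=R_\alpha\cap R_\alpha^{-1}$ for $\alpha\geq1$, and at limits $E_\alpha$ is the intersection of the earlier relations. The top node $r$ of an $E_\alpha$-class satisfies $R_\alpha(r)=E_\alpha(r)$.

*Unfolding.* Given $F_i$ and $s\in F_i$, each set $R_\delta(s)$, $\delta\geq1$, is a subtree with labels $\ge\delta$. Form a tree $U(s)$ from a new root by attaching to it, for each $\delta\in\Gamma_i$, a copy of $R_\delta(s)$ by an edge labelled $\delta$. Let $F_{i+1}$ consist of two copies of $U(s)$ for every $s\in F_i$. Let $h:F_{i+1}\to F_i$ send the root of $U(s)$ to $s$, and copied nodes to their originals.

An edge labelled $\delta$ is sent to a pair in $R_\delta$. So $h$ preserves all $R_\alpha$ and $E_\alpha$. Moreover,
$$h(R_\alpha(u))=R_\alpha(h(u))\qquad\text{for }\alpha\in\Gamma_i.\tag{1}$$
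For the root this holds by construction. Let $u$ lie in the copy of $R_\delta(s)$. If $\alpha<\delta$, then $u$ is in the $\alpha$-cluster of the root, and (1) follows from the case of the root. If $\alpha\ge\delta$, then $R_\alpha(h(u))\subseteq R_\delta(s)$, and the required paths are present in the copy.

*Worlds.* A *thread* is a sequence $x=(x_i)$ with $x_i\in F_i$ and $h(x_{i+1})=x_i$. Threads form a compact space, on which we define $R_\alpha$ and $E_\alpha$ coordinatewise. Call $x$ *principal* if $R_\alpha(x)=E_\alpha(x)$ for all $\alpha\ge1$. A thread which passes through infinitely many roots is principal. Every node is the image of a root, so these threads form a dense $G_\delta$ set. In particular, every node lies on a principal thread.

A *branch* is a sequence of trees, one from each $F_i$, each mapped by $h$ into the preceding one. Each tree has finitely many, and at least two, possible successors. So the space of branches is homeomorphic to $\{0,1\}^{\mathbb N}$, and we identify the two.

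We claim that every branch carries exactly one principal thread. Let $K_1$ be the set of its threads, a nonempty $E_1$-class. Given an $E_\alpha$-class $K_\alpha$, put
$$K_{\alpha+1}=\{x\in K_\alpha\mid K_\alpha\subseteq R_\alpha(x)\}.$$
For each $i$, consider the nodes $u\in F_i$ with $uR_\alpha y_i$ for all $y\in K_\alpha$. They include the top of an $E_\alpha$-class, and $h$ maps those in $F_{i+1}$ to those in $F_i$. By König's lemma, $K_{\alpha+1}$ is nonempty, and it is then an $E_{\alpha+1}$-class. At limits take intersections, which are nonempty by compactness. Since $E_{\Lambda+1}$ is equality, $K_{\Lambda+1}$ has one member. A thread of the branch is principal iff it lies in every $K_\alpha$, so the claim follows.

*The paradigm.* The vocabulary has one constant $c$, unary predicates $P_k$ for $k\in\mathbb N$, and a unary predicate $Q_s$ for each node $s$ of each $F_i$. Every principal thread $x$ with $x_0\in Y$ gives a one-element world. In it, $P_kc$ holds iff the branch of $x$ has $k$-th bit $1$, and $Q_sc$ holds iff $x$ passes through $s$. The observations are the sentences $P_kc$ and $\neg P_kc$.

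By the claim, the paradigm is ideal. By the $G_\delta$ remark, $\mathcal T$ is a Baire space for the topology generated by the sentences. If $Y=F_0$, every choice of signs for the $P_kc$ occurs, so the paradigm is clausal.

For $Z\subseteq F_i$ put $\lambda_Z=\bigvee_{s\in Z}Q_sc$. Every sentence has this form for all large $i$. Let $Y_i$ be the preimage of $Y$ in $F_i$. Let $\mathsf U_\alpha$ be the set of sentences $\lambda_V$ with $V$ an $\alpha$-upset of some $F_i$. It is closed under conjunction, since preimages of upsets are upsets. We note:

(2) If $\alpha\in\Gamma_i$ and $Z\subseteq F_i$, the weakest member of $\mathsf U_\alpha$ implying $\lambda_Z$ is $\lambda_V$, where $V$ is the largest $\alpha$-upset of $F_i$ with $V\cap Y_i\subseteq Z$.

Indeed, let $V'\subseteq F_j$, $j\geq i$, be an $\alpha$-upset such that $\lambda_{V'}$ implies $\lambda_Z$. Its image in $F_i$ is an $\alpha$-upset by (1). Every node of $V'\cap Y_j$ lies on a world, so this image meets $Y_i$ inside $Z$. Hence it is included in $V$.

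*The levels.* We show by induction that $\mathsf S_\alpha=\mathsf U_\alpha$ for $1\le\alpha\le\Lambda$. Observations correspond to unions of trees. For $\beta<\alpha$, a $\beta$-upset and its complement are both $\alpha$-upsets. So $\alpha$-basic sentences are in $\mathsf U_\alpha$. By Lemma 1, a sentence $\varphi\in\mathsf S_\alpha$ is then covered by members of $\mathsf U_\alpha$ that imply it. By (2) there is a weakest such member, so $\varphi\in\mathsf U_\alpha$.

Conversely, let a world $x$ pass through an $\alpha$-upset $V$. All threads in $E_\alpha(x)=R_\alpha(x)$ pass through $V$. By compactness, there is $i$ such that $\lambda_{E_\alpha(x_i)}$ implies $\lambda_V$.

- If $\alpha=1$, then $E_\alpha(x_i)$ is a tree. Its sentence follows from finitely many observations true in $x$.
- If $\alpha>1$, then $E_\alpha(x_i)$ is a $\beta$-cluster for some $1\le\beta<\alpha$, because $F_i$ has finitely many labels. It is a difference of two $\beta$-upsets, so its sentence is $\alpha$-basic.

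Hence $\lambda_V\in\mathsf S_\alpha$.

Since $R_\Lambda$ is antisymmetric, every sentence is a Boolean combination of members of $\mathsf S_\Lambda$, and so lies in $\mathsf S_{\Lambda+1}$. With (2), this shows that the paradigm is reflective. Finally, (2) for $i=0$ lets us apply Lemma 3 to the frame $Y$. ∎

Propositions 1, 2 and 5 give completeness at all levels.

**Proposition 6.** *For every formula $A$, the following are equivalent.*

1. *$A$ is a theorem of DI.*
2. *$A$ is valid in every ideal paradigm.*
3. *$A$ is valid in every reflective ideal paradigm with a first-order language.*

Clausal paradigms obey more laws because they contain generic worlds. The next lemma is a Baire category argument.

**Lemma 7.** *Suppose that $\mathcal P$ is clausal. Let $\alpha\ge1$ and $\sigma,\sigma'\in\mathsf S_\alpha$ be such that $\theta=\sigma\wedge\neg\sigma'$ is satisfiable. There is $T\in\mathcal T$ in which $\theta$ is true and such that every member of $\mathsf S_{\alpha+1}$ true in $T$ follows from $\theta\wedge\rho$, for some $\rho\in\mathsf S_\alpha$ true in $T$.*

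*Proof.* A *cover* of a sentence $\chi$ is a subset of $\mathsf S_\alpha$ such that every world of $\chi$ satisfies one of its members. Each rule $(H,\mathcal H)$ gives a cover of $\bigwedge H$. For $\chi\in\mathsf S_\alpha$, let $\beta\geq1$ be least with $\chi\in\mathsf S_\beta$. The $\beta$-basic sentences implying $\chi$ cover it, by Lemma 1. List these countably many covers.

We choose successively stronger sentences $\rho_0=\sigma,\rho_1,\ldots$ in $\mathsf S_\alpha$, each compatible with $\theta$. Let $G$ be the proper filter generated by $\theta$ and the $\rho_k$. By attending to each requirement infinitely often, we arrange that:

(a) for each $\chi\in\mathsf S_\alpha$, either $\chi\in G$ or $\neg\chi\in G$;

(b) each listed cover of a member of $G$ meets $G$.

For (a), conjoin $\chi$ if it is compatible with $\theta\wedge\rho_k$. For (b), once $\theta\wedge\rho_k$ implies the covered sentence, conjoin a compatible member of the cover.

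By (b), $T=G\cap\mathcal O$ obeys the rules, so $T\in\mathcal T$. By induction on $\beta\le\alpha$, a member of $\mathsf S_\beta$ is in $G$ iff it is true in $T$. Indeed, this holds for $\beta$-basic sentences by (a) and the induction hypothesis. It passes to $\mathsf S_\beta$ by (b) and Lemma 1.

By (a), the same equivalence holds for Boolean combinations of members of $\mathsf S_\alpha$. So $\theta$ and all $\rho_k$ are true in $T$. A member of $\mathsf S_{\alpha+1}$ true in $T$ follows from an $(\alpha+1)$-basic sentence true in $T$. The latter is in $G$, so it follows from some $\theta\wedge\rho_k$. ∎

**Proposition 7.** *For every formula $A$, the following are equivalent.*

1. *$A$ is a theorem of DIB.*
2. *In every clausal ideal paradigm, $A$ holds everywhere under every interpretation internal for $A$.*
3. *$A$ is valid in every reflective clausal ideal paradigm with a first-order language.*

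*Proof.* Clearly *2.* implies *3.*, and *3.* implies *1.* by Propositions 2 and 5.

Suppose that *2.* fails, and identify the subformulas of $\neg A$ with the sentences defining them. Let $X$ be the coherent set of types realized in $\Omega$. We show that $X$ is centred. By Lemma 5, $A$ then fails in a forest, so *1.* fails.

For $a\in X$ and $\alpha\geq1$, let $\sigma_{a,\alpha}$ be the sentence saying that the type $b$ of a point satisfies $a\preceq_\alpha b$. By Lemma 2, the negation of each subformula $\langle\beta\rangle C$ is in $\mathsf S_\beta$. So $\sigma_{a,\alpha}\in\mathsf S_\alpha$. Apply Lemma 7 to
$$\theta=\sigma_{a,\alpha}\wedge\bigwedge_{C\in a^\alpha}\langle\alpha\rangle C,$$
and let $z$ be the type of the resulting $T$. Then $z^\beta=a^\beta$ for $\beta\le\alpha$. Moreover, $\sigma_{z,\alpha+1}$ follows from $\theta\wedge\rho$ for some $\rho\in\mathsf S_\alpha$ true in $T$.

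Given $C\in a^\alpha$, choose $y\in R_\alpha(T)$ at which $C$ holds, and let $b$ be its type. Then $z\preceq_\alpha b$ and $\rho\in y$. If $b^\alpha=z^\alpha$, then also $\theta\in y$, and so $z\preceq_{\alpha+1}b$. ∎

## 7 Connections to the Borel hierarchy and to learning

The sets $\mathsf S_\alpha$ depend on which hypotheses the language can express. We now show that the countermodels of Proposition 5 do not exploit a shortage of hypotheses.

Write $\|\varphi\|$ for the set of $T\in\mathcal T$ in which $\varphi$ is true. A subset of $\mathcal T$ is $\mathbf\Sigma^0_1$ if it is a union of sets $\|\sigma\|$ with $\sigma$ a finite conjunction of observations. For $\alpha>1$, it is $\mathbf\Sigma^0_\alpha$ if it is a countable union of differences of sets from lower levels [17]. The next proof adapts the category argument of Louveau's separation theorem [14].

**Proposition 8.** *Suppose that $\mathcal P$ is reflective and that $\mathcal T$ is a Baire space for the topology generated by the sentences. For $\alpha\ge1$, a sentence $\varphi$ is in $\mathsf S_\alpha$ iff $\|\varphi\|$ is $\mathbf\Sigma^0_\alpha$.*

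*Proof.* The implication from left to right follows by induction from Lemma 1. For the converse, topological terms refer to the topology generated by the sentences. Call a union of sets $\|\sigma\|$, $\sigma\in\mathsf S_\alpha$, an *$\alpha$-union*. We show by induction that every $\mathbf\Sigma^0_\alpha$ set differs from an $\alpha$-union by a meagre set.

This is clear for $\alpha=1$. For $\alpha>1$ it suffices to treat $U\setminus U'$, where $U$ and $U'$ are $\beta$-unions and $\beta<\alpha$. For each sentence $\psi$ with $\|\psi\|\cap U'=\emptyset$, let $\psi'$ be the weakest member of $\mathsf S_\beta$ implying $\neg\psi$. Then $U'\subseteq\|\psi'\|$ and $\neg\psi'\in\mathsf S_\alpha$. The union of the sets $U\cap\|\neg\psi'\|$ is therefore an $\alpha$-union. It lies between $U\setminus U'$ and the interior of that set, and these two differ by a nowhere dense set.

Now let $\|\varphi\|$ differ from the $\alpha$-union $U$ by a meagre set. Then $U\setminus\|\varphi\|$ is open and meagre, hence empty. So $U\subseteq\|\sigma\|$, where $\sigma$ is the weakest member of $\mathsf S_\alpha$ implying $\varphi$. Then $\|\varphi\wedge\neg\sigma\|$ is open and meagre, hence empty, and $\varphi=\sigma$. ∎

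A learner, not necessarily computable, *partially identifies* $\varphi$ if, on every enumeration of every $T\in\mathcal T$, it accepts $\varphi$ at all but finitely many stages just in case $\varphi$ is true in $T$. Enumerations may contain pauses.

**Corollary 1.** *Under the assumptions of Proposition 8, let $p$ be interpreted by $\varphi$. Then $[0](p\to[2]p)$ holds iff some learner partially identifies $\varphi$.*

*Proof.* By Lemma 2, the formula says that $\varphi\in\mathsf S_2$. Such sentences are partially identifiable in every paradigm, by [15, Proposition 12].

For the converse we use locking sequences [6]. If $\varphi$ is true in $T$, there is a finite sequence $e$ of data from $T$ such that the learner accepts on all extensions of $e$ by data from $T$. Otherwise we could enumerate $T$ so that it fails to accept infinitely often. For fixed $e$, the theories with this property form a difference of two $\mathbf\Sigma^0_1$ sets, which is included in $\|\varphi\|$. So $\|\varphi\|$ is $\mathbf\Sigma^0_2$, and Proposition 8 applies. ∎

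The two calculi already differ at this level. Consider
$$[0](p\to[2]p)\wedge[0](\neg p\to[2]\neg p)\ \to\ \langle1\rangle([1]p\vee[1]\neg p).$$
It says that if a sentence and its negation are both of level 2, then every finite part of the data can be extended so as to settle the sentence with certainty. It follows from (B) applied to $p$ and $\neg p$. It fails in the two-point frame in which $R_1$ is universal and the later relations are equality. So it is a theorem of DIB which, by Proposition 4, is not valid in any $\mathcal P_\Theta$.

## 8 Conclusion

For ideal paradigms, the propositional laws of deduction and induction come down to three principles. Each level obeys S4. What is deducible at one level stays deducible at later levels. The failure of deducibility at one level is deducible at every later level. For finite levels, arithmetic alone shows that there are no further laws. A clausal description of the worlds adds the Baire scheme and nothing else, as long as the modal statements can be expressed in the paradigm.

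We have not treated non-ideal paradigms, where a possible theory may leave a sentence undecided. We have also not determined the logic of particular clausal paradigms, such as that of all Herbrand structures over a fixed finite vocabulary, which may satisfy additional laws.

## References

1. A. Baltag, N. Gierasimczuk, A. Özgün, A. L. Vargas Sandoval and S. Smets. *A dynamic logic for learning theory.* Journal of Logical and Algebraic Methods in Programming 109, 2019.
2. L. D. Beklemishev. *Kripke semantics for provability logic GLP.* Annals of Pure and Applied Logic 161, 2010.
3. L. D. Beklemishev. *Reflection calculus and conservativity spectra.* Russian Mathematical Surveys 73, 2018.
4. A. Berarducci. *The interpretability logic of Peano arithmetic.* Journal of Symbolic Logic 55, 1990.
5. R. Blanck and A. Enayat. *Marginalia on a theorem of Woodin.* Journal of Symbolic Logic 82, 2017.
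6. L. Blum and M. Blum. *Toward a mathematical theory of inductive inference.* Information and Control 28, 1975.
7. K. Fine. *Logics containing K4, Part II.* Journal of Symbolic Logic 50, 1985.
8. P. Hájek and P. Pudlák. *Metamathematics of First-Order Arithmetic.* Springer-Verlag, 1993.
9. J. D. Hamkins. *The modal logic of arithmetic potentialism and the universal algorithm.* arXiv:1801.04599, 2018.
10. G. Japaridze. *The polymodal logic of provability.* In Intensional Logics and the Logical Structure of Theories, Metsniereba, Tbilisi, 1988.
11. T. Kihara and A. Montalbán. *On the structure of the Wadge degrees of bqo-valued Borel functions.* Transactions of the American Mathematical Society 371, 2019.
12. G. Kreisel and A. Lévy. *Reflection principles and their use for establishing the complexity of axiomatic systems.* Zeitschrift für mathematische Logik und Grundlagen der Mathematik 14, 1968.
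13. R. E. Ladner. *The computational complexity of provability in systems of modal propositional logic.* SIAM Journal on Computing 6, 1977.
14. A. Louveau. *A separation theorem for $\Sigma^1_1$ sets.* Transactions of the American Mathematical Society 260, 1980.
15. E. Martin, A. Sharma and F. Stephan. *A general theory of deduction, induction, and learning.* In Discovery Science 2001, Lecture Notes in Artificial Intelligence 2226, Springer-Verlag, 2001.
16. J. C. C. McKinsey and A. Tarski. *The algebra of topology.* Annals of Mathematics 45, 1944.
17. V. L. Selivanov. *Towards a descriptive set theory for domain-like structures.* Theoretical Computer Science 365, 2006.
18. R. M. Solovay. *Provability interpretations of modal logic.* Israel Journal of Mathematics 25, 1976.
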